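# Optimal Stability Bounds for Learning-Based Adaptive Control of Non-Expansive Stochastic Linear Systems with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive stabilization of an unknown, stabilizable, discrete-time linear system with $\|A\|\le1$, $m$ inputs constrained to a Euclidean ball, and i.i.d. sub-Gaussian disturbances. We give a deterministic controller without tuning parameters, and prove a high probability stability bound that needs neither an excitation assumption nor a minimum control authority. In steady state, the coefficient of $\ln(1/\delta)$ in the bound, where $\delta$ is the failure probability, matches the best achievable with full knowledge of the system and the disturbance law. For nondegenerate Gaussian disturbances, the coefficient valid uniformly over time is at most $2\sqrt m$ times as large. A matching lower bound shows that, in every dimension, no controller guarantees a smaller factor for all such systems.

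## I. Introduction

A controller with bounded inputs cannot prevent unbounded disturbances from occasionally driving the state far from the origin. It can only make such excursions unlikely. If the model is unknown, disturbances may also mislead the estimator while they move the state. It is therefore natural to ask how small a confidence region an adaptive controller can guarantee, and how much of its size is due to learning.

For known Lyapunov stable systems, bounded controls can achieve mean square boundedness [2], [3]. Siriya, Zhu, Nešić and Pu treated unknown scalar systems in [4], and unknown $\kappa$-step reachable systems with $\|A\|\le1$ in [1]. The main theorem of [1] states that a certainty-equivalence (CE) controller achieves

$$|X_{\kappa\tau}|\le \ln\big(N_2(x_0)(2/\delta)^{N_1}\lambda^\tau+N_3\big)+\ln(2/\delta) \tag{1}$$

with probability at least $1-\delta$, where $\lambda\in(0,1)$. It assumes a small-ball excitation condition and a saturation level that dominates the noise. Later work gives excitation conditions that can be checked from the model [5], and high probability bounds for learning-based predictive control [6]. The coefficient of $\ln(1/\delta)$ in (1) is $1$ in steady state and $1+N_1$ uniformly over time. To our knowledge, none of these works determines the best value of either coefficient.

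The cost of learning has been studied under other criteria. Examples include Bayesian control with an unknown input sign [7], minimax adaptive control [8], [9], regret tails of bandit algorithms [10], and transient queue lengths [11]. Here we address it in the setting of [1], and make two contributions.

Firstly, we strengthen (1), using a different controller. We remove the excitation and saturation assumptions, weaken reachability to stabilizability, and bound the state at every time step. Both coefficients become explicit functions of the system and the noise.

Secondly, we prove matching lower bounds. The steady-state coefficient is optimal for every system and disturbance law in the class. For Gaussian disturbances, the worst-case ratio between the uniform-in-time coefficients with and without learning is exactly $2\sqrt m$, whatever the state dimension.

We use several standard tools: the projection algorithm [12], a smoothed norm as a potential for online learning [13], last-exit arguments for exponential moments [14], and change of measure as in bandit lower bounds [15].

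*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $e_j$ for the standard basis vectors. Let $\operatorname{dir}(v)=v/|v|$, with $\operatorname{dir}(0)=e_1$. The map $\operatorname{sat}_r$ is the projection onto the ball of radius $r$. Time intervals are sets of integers, and $|I|$ is the size of $I$.

## II. Problem Setup

The plant is

$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_0=x_0, \tag{2}$$

with $X_t\in\mathbb R^n$ and $U_t\in\mathbb R^m$. A policy is *admissible* if $U_t$ is a measurable function of $X_0,\dots,X_t$ and an independent random seed, and $|U_t|\le U_{\max}$. The limit $U_{\max}>0$ is arbitrary.

**Assumption 1.** The $W_t$ are i.i.d., and for some $\Sigma\succ0$,
$$\Lambda(v):=\ln\mathbb E e^{\langle v,W_0\rangle}\le\tfrac12v^\top\Sigma v\quad\text{for all }v\in\mathbb R^n.$$

**Assumption 2.** $\|A\|\le1$, and $(A,B)$ is stabilizable.

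*Remark 1.* These conditions follow from Assumptions 1 and 2 of [1]. The covariance of $W_t$ may be singular. Our controller knows none of $A,B,\Lambda,\Sigma$.

Let $E$ be the real spectral subspace of $A$ for the eigenvalues of modulus one, and let $\mathcal S_E$ be its unit sphere.

**Lemma 1.** Under Assumption 2, $E$ and $E^\perp$ are $A$-invariant, $A|_E$ is orthogonal, and $A|_{E^\perp}$ is Schur stable. For continuous $f$, the limit
$$\operatorname{av}[f](p):=\lim_{k\to\infty}\frac1k\sum_{i=0}^{k-1}f(A^ip)$$
exists uniformly in $p\in\mathcal S_E$. Moreover, $h(p):=U_{\max}\operatorname{av}[\,|B^\top\cdot|\,](p)>0$ on $\mathcal S_E$.

The proof is in the supplementary materials. Define

$$L_\Lambda:=\inf\big\{L>0:\ L\operatorname{av}[\Lambda(\cdot/L)](p)\le h(p)\ \text{ for all }p\in\mathcal S_E\big\},$$

$$L_\Sigma:=\max_{p\in\mathcal S_E}\frac{\operatorname{av}[\langle\cdot,\Sigma\,\cdot\rangle](p)}{2h(p)}.$$

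Both are zero if $E=\{0\}$. We always have $L_\Lambda\le L_\Sigma$, with equality when $W_t\sim\mathcal N(0,\Sigma)$. The number $1/L_\Lambda$ is an orbit-averaged version of the Cramér–Lundberg exponent of a random walk.

For a given plant, policy and initial state, let $q_t(\delta)=\inf\{r:\mathbb P(|X_t|>r)\le\delta\}$. We seek a single policy that makes both of the following small:

$$\ell_{\rm ss}:=\limsup_{\delta\to0}\frac{\limsup_{t\to\infty}q_t(\delta)}{\ln(1/\delta)},\qquad \ell_{\rm all}:=\limsup_{\delta\to0}\frac{\sup_tq_t(\delta)}{\ln(1/\delta)}.$$

## III. Method and Main Result

The controller applies $U_t=U_{\max}u_t$ with $|u_t|=1$, and takes three kinds of step.

> **Algorithm 1: Adaptive Input-Constrained Control with Equiangular Frames**
>
> Set $\hat A_0=0$ and $t_{\rm last}=0$. For $t=0,1,\dots$:
>
> 1. Set $\phi_t=\operatorname{dir}(X_t)$ and $\hat p_t=\operatorname{dir}(\hat A_t\phi_t)$.
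> 2. If $t-t_{\rm last}>|X_t|^2$, take a *probing step* and set $t_{\rm last}=t$.
> 3. Otherwise, if $t$ is rare and $|M_t^\top\hat p_t|\ge16|X_t|$, take the *CE step* $u_t=-\operatorname{dir}(M_t^\top\hat p_t)$.
> 4. Otherwise, take a *frame step*.
> 5. Observe $X_{t+1}$, set $y_t=|X_{t+1}|-|X_t|$, and update the quantities below.

The components are defined as follows.

*Prediction.* Let $\Pi$ be the Frobenius projection onto $\{A':\|A'\|\le1\}$, and set
$$\hat A_{t+1}=\Pi\big(\hat A_t+(\phi_{t+1}-\hat A_t\phi_t)\phi_t^\top\big).$$

*Probing steps.* Probes are grouped into consecutive rounds of $m$, and the $j$th probe of a round uses $u_t=\pm e_j$. The sign is chosen so that $X_t^\top Gu_t\le0$, where $G=\sum X_iu_i^\top$ runs over all earlier probes. Ties are resolved by $+$. Let $N_t$ be the number of rounds completed before time $t$, and let $M_t=\sum X_{i+1}u_i^\top$ over the probes of those rounds. Then $M_t/N_t$ estimates $U_{\max}B$.

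*Rare times.* Let $T_t(j)=\#\{0\le i\le t:|X_i|\ge j\}$. Time $t$ is *rare* if $T_t(j)\le N_t/j^2$ for some integer $j$ with $1\le j\le|X_t|$.

*Frame steps.* Let $k_t$ be the least positive integer with $|X_t|\le4^{k_t}$. The *context* of time $t$ is
$$\big(k_t,\ \lfloor t/2^{k_t}\rfloor,\ \lfloor k_t\phi_t\rfloor\big),$$
where the last floor is taken coordinatewise. Each context keeps its own vector $S\in\mathbb R^m$, initially zero, and groups its frame steps into consecutive *cycles* of $m$. During a cycle, the inputs run through an orthonormal basis of $\mathbb R^m$ satisfying

$$\langle u_i,\operatorname{dir}(S)\rangle=-1/\sqrt m. \tag{3}$$

For definiteness, use the columns of the Householder reflection sending $(1,\dots,1)^\top/\sqrt m$ to $-\operatorname{dir}(S)$, or of the identity if these vectors coincide. When the cycle ends, add $z=\sum_{i\in\text{cycle}}y_iu_i$ to $S$.

*Remark 2.* A cycle excites all input directions equally, while each of its inputs pushes against the estimated gradient of $|X|$. For $m=1$ this is a sign rule in the spirit of [7]. CE steps use the full control authority, but are allowed only when the accumulated evidence $|M_t^\top\hat p_t|$ is large compared with the state.

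**Theorem 1.** Suppose Assumptions 1 and 2 hold and Algorithm 1 is used. For every $\epsilon>0$ there exist $c,C>0$ such that, for all $x_0\in\mathbb R^n$, $t\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$|X_t|\le C+\max\Big\{(L_\Lambda+\epsilon)\ln\tfrac1\delta,\ \ (1+\epsilon)|x_0|+\big(2\sqrt m\,L_\Sigma+\epsilon\big)\ln\tfrac1\delta-ct\Big\}. \tag{4}$$

In particular, $\ell_{\rm ss}\le L_\Lambda$ and $\ell_{\rm all}\le2\sqrt m\,L_\Sigma$.

**Theorem 2.**

(a) Under Assumptions 1 and 2, every admissible policy has $\ell_{\rm ss}\ge L_\Lambda$, even if it is designed with knowledge of $A$, $B$ and $\Lambda$.

(b) Under the same assumptions, a policy that knows $(A,B)$ can attain $\ell_{\rm all}=L_\Lambda$.

(c) For all $n,m\ge1$ and $L,\sigma>0$, there are $2m$ reachable plants with a common matrix $A$, $\|A\|=1$, disturbances $\mathcal N(0,\sigma^2\mathbf I)$, and $L_\Lambda=L_\Sigma=L$, with the following property. From $x_0=0$, every admissible policy has $\ell_{\rm all}\ge2\sqrt m\,L$ on at least one of them.

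Learning therefore does not increase the steady-state coefficient. For the uniform coefficient, fix $n,m$ and $x_0=0$, and consider all plants that satisfy Assumption 2, have $E\neq\{0\}$, and have nondegenerate Gaussian disturbances. The two theorems give

$$\min_{\text{policy}}\ \sup_{\text{plant}}\ \frac{\ell_{\rm all}}{L_\Lambda}=2\sqrt m.$$

*Remark 3.* Under the hypotheses of [1], bound (4) implies a bound of the form (1). Let $\mathcal R$ be the $\kappa$-step reachability matrix and $\bar W=\sum_{i<\kappa}A^iW_i$ the accumulated disturbance. The saturation assumption of [1] gives $\ln\mathbb Ee^{|\bar W|}<U_{\max}/\|\mathcal R^\dagger\|$. Hence, for $p\in\mathcal S_E$,
$$\sum_{i<\kappa}\Lambda\big((A^\top)^ip\big)\le\ln\mathbb Ee^{|\bar W|}<\frac{U_{\max}}{\|\mathcal R^\dagger\|}\le U_{\max}\sum_{i<\kappa}|B^\top(A^\top)^ip|.$$
Averaging along orbits and using continuity gives $L_\Lambda<1$. Now take $\epsilon=1-L_\Lambda$ and use $\max\{a,b\}\le\ln(e^a+e^b)$.

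## IV. Proof of Main Result

Section IV-A bounds the estimation error and its effect on CE steps. Section IV-B proves Theorem 1, and Section IV-C proves Theorem 2. The proofs of Proposition 1 and Lemmas 3 and 4 are in the supplementary materials.

Assumptions 1 and 2 are in force throughout. By rescaling $B$, we take $U_{\max}=1$. We assume $E\ne\{0\}$ until the end of the proof of Theorem 1, and put $\gamma_0=1/(2\sqrt mL_\Sigma)$. Let $\mathcal F_t=\sigma(W_0,\dots,W_{t-1})$. Constants $c,C>0$ may change from line to line. They never depend on time, $x_0$, $\delta$ or the sample path.

### A. Estimation Error Bound

The choice of signs in the probing steps nearly cancels the contribution of $AX_i$ to $M_t$. What remains is a sub-Gaussian martingale.

**Proposition 1.** There are a constant $C_0$ and $\mathcal F_t$-measurable variables $\Xi_t\ge0$ such that $\mathbb Ee^{\Xi_t}\le C(1+t)$ and
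$$\|\Sigma^{-1/2}(M_t-N_tB)\|^2\le8(N_t\Xi_t+C_0t).$$

We measure the suboptimality of an input by
$$\Delta_t:=|B^\top\hat p_t|+\langle B^\top\hat p_t,u_t\rangle\in[0,2\|B\|].$$

**Lemma 2.** There are at most $2N_t$ CE steps in $[0,t]$. If $t$ is a CE step, then $N_t\ge1$ and

$$\Delta_t\le2\|M_t/N_t-B\|,\qquad \Delta_t\le\hat p_t^\top\Sigma\hat p_t\,\frac{\Xi_t+C_0t/N_t}{4|X_t|}. \tag{5}$$

*Proof.* Fix $j$, and consider the times in $[0,t]$ that are rare because of this $j$. If $i$ is the last of them, they number at most $T_i(j)\le N_t/j^2$. Summing over $j$ proves the first claim.

At a CE step we have $N_t\ge1$ and $|X_t|\ge1$, because $t$ is rare. Put $b=B^\top\hat p_t$ and $\hat b=M_t^\top\hat p_t/N_t\neq0$. Since $|\hat b|+\langle\hat b,u_t\rangle=0$, we have $\Delta_t\le2|b-\hat b|$. Also,
$$|b-\hat b|^2=|b|^2+|\hat b|^2+2|\hat b|\langle b,u_t\rangle\ge2|\hat b|\Delta_t.$$
The second bound follows from Proposition 1 and $N_t|\hat b|\ge16|X_t|$. ∎

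Call a CE step *$\gamma$-bad* if $\Delta_t>\frac\gamma2\hat p_t^\top\Sigma\hat p_t$.

### B. Stability Bound

Let $Q$ be the orthogonal projection onto $E^\perp$. The matrix $O=A(\mathbf I-Q)+Q$ is orthogonal. Put $p_t=O\phi_t$ and $w_t=\langle p_t,W_t\rangle$, and define $\eta_t$ by

$$y_t=\langle B^\top p_t,u_t\rangle+w_t+\eta_t. \tag{6}$$

Choose $\varrho\in(0,1)$ with $\|A^kQ\|\le C\varrho^k$, and set
$$D_t=1+\sum_{i=0}^t\varrho^{t-i}|W_i|,\qquad Y_t=\varrho^t|x_0|+D_t.$$
Then $X_{t+1}=OX_t+\zeta_t$, where $\zeta_t=(A-\mathbf I)QX_t+Bu_t+W_t$. Iterating (2) on $E^\perp$ and using $\|A\|\le1$ gives

$$|QX_t|+|\zeta_t|+|y_t|\le CY_t,\qquad y_t\le CD_t. \tag{7}$$

By considering which term of $Y_t$ is larger, we also have

$$\min\{Y_t,Y_t^2/R\}\le2\varrho^t|x_0|+4D_t^2/R\qquad(R>0). \tag{8}$$

**Definition 1.** An interval $I=[s,t)$ is *$R$-high* if $|X_i|>R$ for $s<i<t$. A quantity depending on $I$ and the sample path is *negligible* if, for every $\epsilon>0$, there are $R,C$ such that it is at most
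$$\epsilon\Big(|X_s|+\sum_{i\in I}D_i^2\Big)+C(1+\varrho^s|x_0|)$$
whenever $I$ is $R$-high.

Sums and positive multiples of negligible quantities are negligible. Note also that $|I|\le\sum_ID_i^2$. The next lemma collects the approximation errors that become small when the state is large.

**Lemma 3.** The following quantities are negligible:

(a) $\sum_{i\in I}|\eta_i|$;

(b) $\sum_{i\in I}f(p_i)-|I|\max_{\mathcal S_E}\operatorname{av}[f]$, for any Lipschitz $f$ on the unit sphere;

(c) $\sum_{i\in I}(|\hat p_i-p_i|+1/k_i)$;

(d) the number of probes in $I$, the number of contexts occurring in $I$, and the number of $i\in I$ whose context occurred at or before time $s$;

(e) $\sum_{i\in J}D_i$, for any $J\subseteq I$ of negligible size.

Parts (a) and (b) hold under every admissible policy.

Call a sequence $(\mu_i)$ *compensated* if $\mu_i$ is $\mathcal F_{i+1}$-measurable and $\mathbb E[e^{\mu_i}\mid\mathcal F_i]\le1$. The following consequence of Hölder's inequality lets us discard negligible terms.

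**Lemma 4.** For $\theta\in(0,1)$ and $c_0>0$, there is $\epsilon_0=\epsilon_0(\theta,c_0)>0$ with the following property. For every compensated $(\mu_i)$, every $s$, every finite deterministic $J\subset[s,\infty)$ and every $\mathcal F_s$-measurable $V$,
$$\mathbb E\exp\Big(\theta V+\theta\sum_{i\in J}(\mu_i-c_0+\epsilon_0D_i^2)\Big)\le(\mathbb Ee^V)^\theta e^{-\theta c_0|J|/2}.$$

The next inequality is the core of the argument and the source of the constant $2\sqrt m$.

**Proposition 2.** For $0<\gamma<\gamma_0$ there is $c_0>0$ such that the following holds. For every $\epsilon>0$ there are $R,C$ and a compensated sequence $(\mu_i)$ such that, whenever $I=[s,t)$ is $R$-high,

$$\gamma|X_t|\le(\gamma+\epsilon)|X_s|+\sum_{i\in I}(\mu_i-c_0+\epsilon D_i^2)+C\big(1+\varrho^s|x_0|+K(I)\big). \tag{9}$$

Here $K(I)$ is the number of $\gamma$-bad steps in $I$.

*Proof.* Put $a=\gamma\sqrt m$ and
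$$f(p)=\gamma^2p^\top\Sigma p-\gamma|B^\top p|/\sqrt m.$$
Since $\gamma<\gamma_0$, the number $c_0:=-\max_{\mathcal S_E}\operatorname{av}[f]$ is positive. We take
$$\mu_i=\lambda_iw_i-\tfrac12\lambda_i^2p_i^\top\Sigma p_i,$$
where $\lambda_i$ is $\mathcal F_i$-measurable, does not depend on $I$, and satisfies $|\lambda_i|\le3a$. This sequence is compensated by Assumption 1. At probing and CE steps we set $\lambda_i=\gamma$. The value at frame steps is given below. Our task is to bound the sum of
$$\xi_i:=\gamma y_i-\mu_i-f(p_i).$$

*CE steps.* By (6),
$$\xi_i\le\gamma\Delta_i-\tfrac12\gamma^2\hat p_i^\top\Sigma\hat p_i+C(|\eta_i|+|\hat p_i-p_i|).$$
The sum of the first two terms is at most $C$, and is nonpositive unless the step is $\gamma$-bad. So CE steps contribute at most $CK(I)$ plus a negligible quantity.

*One cycle.* Let $H\ge1$ be a constant to be chosen. Fix a context, and let $p^\circ$ be the value of $p_i$ at its first occurrence. Set $b=B^\top p^\circ$, $\sigma^2=p^{\circ\top}\Sigma p^\circ$ and $g=\operatorname{sat}_{2a}(b/\sigma^2)$. Define the potential
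$$F(S)=2a\sqrt{H^2+|S|^2}-\langle g,S\rangle\ge0.$$
It satisfies $F(0)=2aH$, $|\nabla F|\le4a$ and $\nabla^2F\preceq(2a/H)\mathbf I$.

Consider a cycle starting from $S$. Put $\nu=\operatorname{dir}(S)$ and $\vartheta=|S|/\sqrt{H^2+|S|^2}\in[0,1)$. Define
$$\psi=\nabla F(S)-a\nu=a(2\vartheta-1)\nu-g,\qquad\lambda_i=\langle\psi,u_i\rangle.$$
Until (11), sums run over the cycle. By (3), $\gamma\sum y_i=-a\langle\nu,z\rangle$. Taylor's theorem, (7) and (8) give

$$\begin{aligned}\gamma\sum y_i+F(S+z)-F(S)&\le\langle\psi,z\rangle+\min\{8a|z|,a|z|^2/H\}\\&\le\sum\lambda_iy_i+C\sum\big(\varrho^i|x_0|+D_i^2/H\big).\end{aligned} \tag{10}$$

Let $\beta=|b|/\sigma^2$. Since the inputs form an orthonormal basis,
$$\sum\Big(\lambda_i\langle b,u_i\rangle+\tfrac12\sigma^2\lambda_i^2\Big)=\langle\psi,b\rangle+\tfrac12\sigma^2|\psi|^2=\frac{\sigma^2}2\big(|\psi+b/\sigma^2|^2-\beta^2\big).$$
We have $|\psi+b/\sigma^2|\le a+\max\{\beta-2a,0\}$. The last bracket is therefore at most $a^2-\beta^2$ if $\beta\le2a$, and at most $a^2-2a\beta$ otherwise. Both are at most $2(a^2-a\beta)$. Hence the displayed sum is at most
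$$a^2\sigma^2-a|b|=mf(p^\circ).$$

Within a context, $|p_i-p^\circ|\le\sqrt n/k_i$. Substituting (6) into (10) now yields

$$\sum\xi_i\le F(S)-F(S+z)+C\sum\big(|\eta_i|+1/k_i+\varrho^i|x_0|+D_i^2/H\big), \tag{11}$$

with $C$ independent of $H$. Fix $H$ so that $C/H\le\epsilon/2$.

*Summation.* Sum (11) over the cycles completed in $I$ whose context first occurs after time $s$. For each such context, the potential terms telescope to at most $F(0)=2aH$. By Lemma 3, these cycles contribute at most $\frac\epsilon2\sum_ID_i^2$ plus a negligible quantity.

The remaining steps are probes, frame steps in contexts that occurred by time $s$, and at most $m-1$ further frame steps per context. Their number is negligible by Lemma 3(d). Each has $\xi_i\le CD_i$ by (7), so their contribution is negligible by Lemma 3(e).

Finally, $\sum_If(p_i)+c_0|I|$ is negligible by Lemma 3(b), and $\sum_Iy_i=|X_t|-|X_s|$. This proves (9). ∎

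We first deduce a bound with the required transient exponent and a slowly growing prefactor.

**Proposition 3.** For $0<\gamma<\gamma_0$ and $\epsilon>0$, there is $C$ such that, for all $t$ and $x_0$,
$$\mathbb Ee^{\gamma|X_t|}\le\exp\big((\gamma+\epsilon)|x_0|+C\sqrt t\big).$$

*Proof.* Choose $\gamma_1\in(\gamma,\gamma_0)$ and put $\theta=\gamma/\gamma_1$. Apply Proposition 2 to $\gamma_1$ with accuracy $\epsilon'=\min\{\epsilon/2,\gamma_1,\epsilon_0(\theta,c_0)\}$. Choose $t_0$ so that the constant in (9) satisfies $C\varrho^{t_0}\le\epsilon'$. For $t\le t_0$, the claim follows from
$$|X_t|\le|x_0|+\sum_{i<t}(\|B\|+|W_i|).$$

Let $t>t_0$, and put $C_1=\max\{C_0,2\gamma_1R\}$. Let $s$ be the last time in $[t_0,t]$ at which
$$2\gamma_1|X_s|\le\Xi_s+C_1\sqrt t,$$
with $s=t_0$ if there is none. Then $[s,t)$ is $R$-high. By (5), a step $i\in(s,t)$ can be $\gamma_1$-bad only if $N_i<\sqrt t$. Lemma 2 therefore gives $K([s,t))\le1+2\sqrt t$.

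Put $V_{t_0}=(\gamma_1+\epsilon')|X_{t_0}|$, and $V_i=\Xi_i$ for $i>t_0$. By (9),
$$\gamma_1|X_t|\le V_s+\sum_{i=s}^{t-1}(\mu_i-c_0+\epsilon'D_i^2)+\epsilon'|x_0|+C\sqrt t.$$
Multiply by $\theta$, exponentiate, and bound the result by the sum over all deterministic values of $s$. Lemma 4 gives
$$\mathbb Ee^{\gamma|X_t|}\le e^{\epsilon'|x_0|+C\sqrt t}\sum_{s=t_0}^t(\mathbb Ee^{V_s})^\theta.$$
The first summand is at most $Ce^{(\gamma+\epsilon')|x_0|}$. The others are at most $C(1+t)$ by Proposition 1. ∎

To remove the term $C\sqrt t$, we show that learning succeeds at a geometric rate.

**Definition 2.** Events $(\mathcal G_t)$ are *likely* if there are $c,C>0$ with $\mathbb P(\mathcal G_t^{\mathsf c})\le e^{C(1+|x_0|)-ct}$ for all $t$ and $x_0$.

This property is preserved by finite intersections and is unaffected by finitely many values of $t$. It also passes from $\mathcal G_t$ to $\bigcap_{i\ge\lfloor\alpha t\rfloor}\mathcal G_i$ for any $\alpha>0$.

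Let $K_t$ be the number of $(\gamma_0/2)$-bad steps before time $t$.

**Lemma 5.** There are $c_*,C_*,R>0$ such that, for each integer $j>R$, the following events are likely:

$$T_t(j)\le C_*(K_t+e^{-c_*j}t). \tag{12}$$

*Proof.* Apply Proposition 2 with $\gamma=\gamma_0/2$ and $2\epsilon=\epsilon_0(1/2,c_0)$. Constants in this proof do not depend on $j$.

Consider the maximal runs $\{s+1,\dots,s'\}\subseteq[1,t]$ on which $|X_i|>R$, and keep those that reach height $j$. The corresponding intervals $I=[s,s')$ are disjoint and $R$-high. Call this family $\mathcal I$ and its union $J$. Then $T_t(j)\le1+|J|$.

For each $I\in\mathcal I$, either $s=0$ or $|X_s|\le R$. In both cases $|X_s|\le R+\varrho^s|x_0|$. By (7), we also have $j\le|X_s|+C\sum_ID_i^2$. Add a small multiple of this inequality to (9), discard $\gamma|X_{s'}|\ge0$, and sum over $\mathcal I$. For some $c_1,C_1>0$, this gives
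$$(c_1j-C_1)|\mathcal I|\le\sum_{i\in J}(\mu_i-c_0+2\epsilon D_i^2)+C_1(|x_0|+K_t).$$
For any deterministic family $\mathcal I_0$ of disjoint intervals, Lemma 4 with $\theta=1/2$ therefore gives
$$\mathbb E\big[\mathbf 1_{\{\mathcal I=\mathcal I_0\}}e^{c_0|J|/8-C_1K_t/2}\big]\le e^{C_1|x_0|/2}\prod_{I\in\mathcal I_0}e^{(C_1-c_1j)/2-c_0|I|/8}.$$
Each of the $t$ possible left endpoints is used at most once in a family. Summing over $\mathcal I_0$ yields
$$\mathbb Ee^{c_0T_t(j)/8-C_1K_t/2}\le e^{C(1+|x_0|)}\big(1+Ce^{-c_1j/2}\big)^t.$$
Markov's inequality, applied to the event that the exponent on the left exceeds $2Ce^{-c_1j/2}t$, completes the proof. ∎

**Proposition 4.** There is an integer $j$ such that, for every $\epsilon>0$, the following events are likely:

$$|X_t|\le\epsilon t,\quad\text{and}\quad\Delta_t\le\epsilon\ \text{ unless $t$ is a probe or }|X_t|<j. \tag{13}$$

*Proof.* We first show that probing occurs at a linear rate. Choose an integer $j_1>R$ with $C_*e^{-c_*j_1}\le1/2$. Every $i<t$ with $|X_i|<j_1$ lies in $[i',i'+j_1^2)$, where $i'$ is zero or a probing time before $t$. There are at most $m(N_t+1)$ such $i'$. Since $K_t\le2N_t$, event (12) implies
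$$t\le T_t(j_1)+mj_1^2(N_t+1)\le2C_*N_t+t/2+mj_1^2(N_t+1).$$
Hence $N_t\ge\alpha t$ is likely for some $\alpha>0$.

Let $\epsilon'>0$ be arbitrary. By Proposition 1, $\Xi_t$ is likely to be below any fixed positive multiple of $t$. Combining this with $N_t\ge\alpha t$ and Propositions 1 and 3, we find that

$$\|M_t-N_tB\|\le\epsilon'N_t\quad\text{and}\quad|X_t|\le\epsilon't \tag{14}$$

are likely. When $\epsilon'$ is small, (14) and the first bound in (5) exclude a $(\gamma_0/2)$-bad step at time $t$. Consequently, $K_t\le\alpha't$ is likely for every $\alpha'>0$.

Fix $j>R$ with $C_*e^{-c_*j}\le\alpha/(2j^2)$, and take $\alpha'=\alpha/(2C_*j^2)$. By (12), $T_t(j)\le N_t/j^2$ is likely.

Now suppose that all these events hold and $|X_t|\ge j$, so that $t$ is rare. If $t$ is a CE step, then $\Delta_t\le2\epsilon'$. If it is a frame step, then $|M_t^\top\hat p_t|<16|X_t|$, and hence
$$\Delta_t\le2|B^\top\hat p_t|\le2\epsilon'(1+16/\alpha).$$
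Taking $\epsilon'$ small proves the claim. ∎

*Proof of Theorem 1.* Put $\gamma=1/(L_\Lambda+\epsilon)$. Choose a finite $\gamma_1\in(\gamma,1/L_\Lambda)$, where $1/0=\infty$, and let $\theta=\gamma/\gamma_1$.

For $p\in\mathcal S_E$, the function $x\mapsto\operatorname{av}[\Lambda(x\,\cdot)](p)-xh(p)$ is convex. It is negative for small $x>0$ and nonpositive at some $x>\gamma_1$, so it is negative at $\gamma_1$. By compactness, the function
$$f(p)=\Lambda(\gamma_1p)-\gamma_1|B^\top p|$$
has $\max_{\mathcal S_E}\operatorname{av}[f]=:-2c_0<0$. It is Lipschitz on the unit sphere. The sequence $\mu_i=\gamma_1w_i-\Lambda(\gamma_1p_i)$ is compensated, and (6) gives

$$\gamma_1y_i=\mu_i+f(p_i)+\gamma_1\big(|B^\top p_i|+\langle B^\top p_i,u_i\rangle+\eta_i\big). \tag{15}$$

The last bracket is at most $\Delta_i+2\|B\||\hat p_i-p_i|+|\eta_i|$.

Take $\epsilon_0=\epsilon_0(\theta,c_0)$ and $\epsilon'=c_0/(2\gamma_1+\epsilon_0)$. Let $\mathcal G_t$ be the event that $|x_0|\le t$ and that (13) holds with accuracy $\epsilon'$ at all times in $[\lfloor t/2\rfloor,t]$. These events are likely, so
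$$\mathbb P(\mathcal G_t^{\mathsf c})\le e^{C_2(1+|x_0|)-c_2t}$$
for some $c_2,C_2>0$.

*Case 1: $\mathcal G_t$ occurs.* Take $R\ge j$ large. Let $s$ be the last time in $[\lfloor t/2\rfloor,t]$ with $|X_s|\le R$, or $s=\lfloor t/2\rfloor$ if there is none. Then $[s,t)$ is $R$-high, $|X_s|\le R+\epsilon'(t-s)$, and $\varrho^s|x_0|\le C$. Summing (15) and using Lemma 3,
$$\begin{aligned}\gamma_1|X_t|&\le(\gamma_1+\epsilon_0)|X_s|+\sum_{i=s}^{t-1}(\mu_i-2c_0+\gamma_1\epsilon'+\epsilon_0D_i^2)+C\\&\le\sum_{i=s}^{t-1}(\mu_i-c_0+\epsilon_0D_i^2)+C.\end{aligned}$$
Applying Lemma 4 to each value of $s$ and summing the geometric series gives $\mathbb E[\mathbf 1_{\mathcal G_t}e^{\gamma|X_t|}]\le C$. Thus

$$\mathbb P(\mathcal G_t,\ |X_t|>r)\le Ce^{-\gamma r}. \tag{16}$$

*Case 2: $\mathcal G_t$ fails.* For $\alpha\in(0,1)$, we have
$$\mathbb P(\mathcal G_t^{\mathsf c},\ |X_t|>r)\le\mathbb P(\mathcal G_t^{\mathsf c})^\alpha\,\mathbb P(|X_t|>r)^{1-\alpha}.$$
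Apply Proposition 3 with exponent $(1-\alpha)\gamma_0$ and accuracy $\alpha$, and put $\gamma_2=(1-\alpha)^2\gamma_0$. The term $C\sqrt t$ is at most $\alpha c_2t/2$ plus a constant. Therefore

$$\mathbb P(\mathcal G_t^{\mathsf c},\ |X_t|>r)\le C\exp\Big(\big(\gamma_2+\alpha(C_2+1)\big)|x_0|-\tfrac12\alpha c_2t-\gamma_2r\Big). \tag{17}$$

Choose $\alpha$ so small that $1/\gamma_2\le1/\gamma_0+\epsilon$ and $\alpha(C_2+1)\le\epsilon\gamma_2$. If $r$ is the right-hand side of (4), with suitable $c$ and $C$, then (16) and (17) are each at most $\delta/2$.

It remains to treat $E=\{0\}$. In that case $|X_t|\le|A^tx_0|+CD_t$. By (18) in the supplementary materials, $D_t$ has a Gaussian tail uniformly in $t$. Since $\|A^t\|\le\min\{1,C\varrho^t\}$, considering $|x_0|\le t$ and $|x_0|>t$ separately gives $|A^tx_0|\le C+\max\{0,|x_0|-t/2\}$. This proves (4). ∎

### C. Optimality of the Bound

*Proof of Theorem 2.* If $E=\{0\}$, then (a) is trivial and (b) follows from Theorem 1. So assume $E\ne\{0\}$.

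(a) Suppose $\ell_{\rm ss}<L'<L$. Then there is $r_0\ge L'\ln2$ such that, for each $r\ge r_0$, we have $\mathbb P(|X_t|>r)\le e^{-r/L'}$ for all sufficiently large $t$.

Fix $p\in\mathcal S_E$. Since $A^\top A$ is the identity on $E$, expanding $\langle A^kp,X_{s+k}\rangle$ gives
$$|X_{s+k}|\ge-|X_s|+Z_k,\qquad Z_k=\sum_{i=1}^k\big(\langle A^ip,W_{s+i-1}\rangle-|B^\top A^ip|\big).$$
The variable $Z_k$ is independent of $X_s$, and its law does not depend on $s$. Taking $s$ large shows that
$$\mathbb P(Z_k>r+r_0)\le2e^{-r/L'}$$
for all $r\ge r_0$ and all $k$. Hence $\sup_k\mathbb Ee^{Z_k/L}<\infty$. On the other hand,
$$\frac1k\ln\mathbb Ee^{Z_k/L}\to\operatorname{av}[\Lambda(\cdot/L)](p)-h(p)/L.$$
The limit must be nonpositive for every $p$, so $L\ge L_\Lambda$.

(b) Use $u_t=-\operatorname{dir}(B^\top p_t)$. The last bracket in (15) then equals $\eta_i$. Let $s$ be the last time in $[0,t]$ with $|X_s|\le R$, or $s=0$ if there is none. Lemma 3(a),(b) gives
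$$\gamma_1|X_t|\le\sum_{i=s}^{t-1}(\mu_i-c_0+\epsilon_0D_i^2)+C(1+|x_0|).$$
By Lemma 4, $\sup_t\mathbb Ee^{\gamma|X_t|}<\infty$ for every $\gamma<1/L_\Lambda$. Together with (a), this proves (b).

(c) Put $\beta=\sigma^2/(2L)$. Let $Ae_1=e_1$ and, if $n\ge2$, let $A$ map $e_2\mapsto e_3\mapsto\dots\mapsto e_n\mapsto0$. Let $B_0=e_2e_1^\top$, or $B_0=0$ if $n=1$. Consider
$$B_{j,\pm}=B_0\pm\beta e_1e_j^\top,\qquad1\le j\le m.$$
The left eigenvectors of $A$ are the multiples of $e_1$ and, if $n\ge2$, of $e_2$. Each pair $(A,B_{j,\pm})$ is therefore reachable by the Popov–Belevitch–Hautus (PBH) test. Each has $E=\mathbb Re_1$ and $h=\beta$, so $L_\Lambda=L_\Sigma=L$.

Fix a policy, and let $\mathbb P_{j,\pm}$ be the law of the seed and $(X_0,\dots,X_t)$. Let $\mathbb Q$ be the corresponding law for input matrix $B_0$ and disturbances $\mathcal N(ve_1,\sigma^2\mathbf I)$, where $v=\beta/\sqrt m$. Under $\mathbb Q$, the first state coordinate drifts at speed $v$ regardless of the inputs. The chain rule for relative entropy gives
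$$\frac1{2m}\sum_{j,\pm}\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_{j,\pm})=\frac1{2\sigma^2}\sum_{i<t}\mathbb E_{\mathbb Q}\Big[v^2+\frac{\beta^2|U_i|^2}m\Big]\le\frac{v^2t}{\sigma^2}.$$
Hence one of the plants, with law $\mathbb P$, satisfies $\mathrm{KL}(\mathbb Q\|\mathbb P)\le v^2t/\sigma^2$ for infinitely many $t$.

Let $\mathcal G=\{|X_t|>vt-t^{2/3}\}$. Then $\mathbb Q(\mathcal G)\to1$, and the data processing inequality gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal G)\ln\frac1{\mathbb P(\mathcal G)}-\ln2.$$
Fix $\epsilon>0$ and put $\delta_t=e^{-(1+\epsilon)v^2t/\sigma^2}$. For infinitely many $t$ we obtain $\mathbb P(\mathcal G)>\delta_t$, and so $q_t(\delta_t)\ge vt-t^{2/3}$. Letting $\epsilon\to0$ yields $\ell_{\rm all}\ge\sigma^2/v=2\sqrt m\,L$. ∎

## V. Numerical Examples

We evaluate the coefficients in closed form for the three single-input plants simulated in [1], where $U_{\max}=1$ and $W_t\sim\mathcal N(0,\mathbf I)$.

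If $A$ rotates the plane by $\pm\pi/k$, then
$$h(p)=\frac{|B|}k\sum_{i<k}|\sin(\varphi+i\pi/k)|$$
for an angle $\varphi$ determined by $p$. This function is concave between multiples of $\pi/k$, so its minimum is at $\varphi=0$. Moreover, $L_\Lambda=L_\Sigma=1/(2\min h)$. Algorithm 1 therefore has the following coefficients.

| $A$ | $B^\top$ | $\ell_{\rm ss}$ (optimal) | Upper bound on $\ell_{\rm all}$ |
|---|---|---|---|
| rotation by $\pi/4$ | $(0,1)$ | $2(\sqrt2-1)\approx0.83$ | $1.66$ |
| rotation by $\pi/2$ | $(0.3,-0.5)$ | $1/\sqrt{0.34}\approx1.71$ | $3.43$ |
| $0.8\times$ rotation by $\pi/4$ | $(0.5,0)$ | $0$ | $0$ |

None of these plants satisfies the saturation assumption of [1]. Indeed, $U_{\max}/\|\mathcal R^\dagger\|\le|B|\le1$, whereas $\ln\mathbb Ee^{|\bar W|}\ge\mathbb E|W_0|=\sqrt{\pi/2}$.

## VI. Conclusion

For stabilizable systems with $\|A\|\le1$ and i.i.d. sub-Gaussian disturbances, one input-constrained controller attains the optimal steady-state coefficient, with a transient bound that decreases linearly in time. For nondegenerate Gaussian disturbances, it also attains the smallest possible worst-case loss in the uniform-in-time coefficient, namely the factor $2\sqrt m$.

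Several questions are not settled here. The constants $c$ and $C$ in (4) depend on the plant, the noise and $\epsilon$, and we have not optimized them. For non-Gaussian disturbances, the coefficient $2\sqrt mL_\Sigma$ may be improvable. Finally, the proof uses the Euclidean norm as a known Lyapunov function, so it does not give the exact price of learning when $A$ is only Lyapunov stable or has Jordan blocks on the unit circle.

## Supplementary Materials

### A. Orbit Averages

*Proof of Lemma 1.* Suppose $Av=\omega v$ with $|\omega|=1$. Then
$$|A^\top v-\bar\omega v|^2=|A^\top v|^2-|v|^2\le0.$$
So $A^\top v=\bar\omega v$, and each such eigenspace reduces $A$. This gives the stated decomposition.

If $f$ is a polynomial, then $f(A^ip)$ is a finite sum of terms $c_\omega(p)\omega^i$ with $|\omega|=1$ and $c_\omega$ continuous. Its averages therefore converge uniformly on $\mathcal S_E$. The Stone–Weierstrass theorem extends this to continuous $f$.

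Finally, let $v\ne0$ be the component of $p\in\mathcal S_E$ in some eigenspace, with eigenvalue $\omega$. Then
$$\frac1k\sum_{i<k}\bar\omega^iB^\top A^ip\to B^\top v,$$
so $h(p)\ge U_{\max}|B^\top v|$. Since $v$ is an eigenvector of $A^\top$ with a unit-modulus eigenvalue, stabilizability and the PBH test give $B^\top v\ne0$. ∎

### B. Proof of Supporting Results for Estimation Error Bound

We use the following standard fact. If $Z\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle v,Z\rangle}\le e^{|v|^2/2}$ for all $v$, then

$$\mathbb Ee^{\alpha|Z|^2}\le(1-2\alpha)^{-d/2}\qquad(0\le\alpha<1/2). \tag{G}$$

It follows by integrating over $v\sim\mathcal N(0,2\alpha\mathbf I)$.

*Proof of Proposition 1.* By (2), $M_t-N_tB=AG_t+Z_t$, where $G_t=\sum X_iu_i^\top$ and $Z_t=\sum W_iu_i^\top$ run over the completed rounds. The sign rule gives $\|G_t\|_F^2\le\sum|X_i|^2$. Each $|X_i|^2$ is less than the value of $i-t_{\rm last}$ at that probe, so $\|G_t\|_F^2\le t$. The claimed inequality therefore holds with $C_0=\|\Sigma^{-1}\|/4$ and
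$$\Xi_t=\frac{\|\Sigma^{-1/2}Z_t\|_F^2}{4\max\{N_t,1\}}.$$

For fixed $N\ge1$, let $Z^{(N)}$ be the sum of $W_iu_i^\top$ over those of the first $mN$ probes that occur before $t$. Both $u_i$ and the decision to probe at time $i$ are $\mathcal F_i$-measurable. For any matrix $\Gamma$, the sum of $|\Gamma u_i|^2$ over these probes is at most $N\|\Gamma\|_F^2$. The exponential supermartingale given by Assumption 1 then yields
$$\mathbb E\exp\langle\Gamma,\Sigma^{-1/2}Z^{(N)}\rangle_F\le e^{N\|\Gamma\|_F^2/2}.$$
Apply (G) to $\Sigma^{-1/2}Z^{(N)}/\sqrt N$ with $\alpha=1/4$, and sum over the possible values $N\le t$ of $N_t$. This gives $\mathbb Ee^{\Xi_t}\le1+2^{nm/2}t$. ∎

### C. Proof of Supporting Results for Stability Bound

*Proof of Lemma 3.* Take $R\ge4$. We use the inequality $|\operatorname{dir}(v')-\operatorname{dir}(v)|\le2|v'-v|/|v|$, valid for $v\neq0$. Put
$$d_i=|\phi_{i+1}-p_i|+|Q\phi_i|\le3.$$

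(a) If $X_i\ne0$, then $X_{i+1}=|X_i|p_i+\zeta_i$ implies
$$0\le y_i-\langle p_i,\zeta_i\rangle\le\frac{|\zeta_i|^2}{2|X_i|},\qquad d_i\le\frac{2|\zeta_i|+|QX_i|}{|X_i|}.$$
Since $Qp_i=Q\phi_i$, we also have $|\langle p_i,(A-\mathbf I)QX_i\rangle|\le2|QX_i|^2/|X_i|$. In addition, $|\eta_i|\le CY_i$ always holds. By (7) and (8), for $s<i<t$,
$$|\eta_i|+d_i\le C\min\{Y_i,Y_i^2/R\}\le C(\varrho^i|x_0|+D_i^2/R).$$
At $i=s$, use $|\eta_s|+d_s\le CY_s$ and $D_s\le\epsilon D_s^2+1/\epsilon$. Thus $\sum_I(|\eta_i|+d_i)$ is negligible.

(b) Given $\epsilon>0$, use Lemma 1 to choose $k$ such that every $k$-step orbit average of $f$ on $\mathcal S_E$ is at most $\max\operatorname{av}[f]+\epsilon$. Split $I$ into blocks of length $k$ and a shorter remainder, whose contribution is at most a constant.

For a block starting at $i$, there is $p\in\mathcal S_E$ with $|p_i-p|\le2|Qp_i|\le2d_i$. Moreover, $|p_{l+1}-Op_l|=|\phi_{l+1}-p_l|\le d_l$ for every $l$, and $O=A$ on $E$. Therefore
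$$|p_{i+l}-A^lp|\le3\sum_{i'\in\text{block}}d_{i'}\qquad(0\le l<k).$$
The quantity in (b) is thus at most $\epsilon|I|+C\sum_Id_i+C$, with $C$ depending on $k$. Since $\epsilon$ is arbitrary, it is negligible.

(c) The projection $\Pi$ is non-expansive and fixes $O$. Splitting each row into its components along and orthogonal to $\phi_i$ gives
$$\|\hat A_{i+1}-O\|_F^2\le\|\hat A_i-O\|_F^2-|\hat A_i\phi_i-p_i|^2+|\phi_{i+1}-p_i|^2.$$
We have $\|\hat A_s-O\|_F^2\le4n$ and $|\hat p_i-p_i|\le2|\hat A_i\phi_i-p_i|$. Hence
$$\sum_I|\hat p_i-p_i|^2\le16n+8\sum_Id_i.$$
Now use $x\le\epsilon+x^2/\epsilon$. For the other term, $\sum_I1/k_i\le1+|I|/\log_4R$.

(d) Consecutive probes in $I$ are more than $R^2$ steps apart, so there are at most $1+|I|/R^2$ of them.

Let $k^*=\max_Ik_i$. By (7),
$$2^{k^*}\le2+2\Big(|X_s|+C\sum_ID_i\Big)^{1/2},$$
which is negligible. The number of contexts in $I$ is at most
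$$1+\sum_{\log_4R\le k\le k^*}(2k+1)^n\big(2+2^{-k}|I|\big)\le C2^{k^*}+|I|\sum_{k\ge\log_4R}(2k+1)^n2^{-k}.$$
The last series tends to zero as $R\to\infty$, so this number is negligible. Finally, if the context of $i\in I$ occurred by time $s$, then $i<s+2^{k^*}$.

(e) For every $\epsilon>0$, we have $\sum_JD_i\le\epsilon\sum_ID_i^2+|J|/\epsilon$. ∎

*Proof of Lemma 4.* By the Cauchy–Schwarz inequality, $D_i^2\le2+C\sum_{l\le i}\varrho^{i-l}|W_l|^2$. Hence
$$\sum_{i\in J}D_i^2\le2|J|+\sum_l\alpha_l|W_l|^2,$$
with deterministic weights satisfying $0\le\alpha_l\le C$ and $\sum_l\alpha_l\le C|J|$. Independence and (G) give, for all sufficiently small $\epsilon>0$,

$$\mathbb E\exp\Big(\epsilon\sum_{i\in J}D_i^2\Big)\le e^{C\epsilon|J|}. \tag{18}$$

Successive conditioning gives $\mathbb E\exp(V+\sum_J\mu_i)\le\mathbb Ee^V$. Apply Hölder's inequality with exponents $1/\theta$ and $1/(1-\theta)$, and use (18) with $\epsilon=\theta\epsilon_0/(1-\theta)$. The expectation in the lemma is then at most
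$$(\mathbb Ee^V)^\theta e^{\theta(C\epsilon_0-c_0)|J|}.$$
It suffices to take $\epsilon_0$ small enough that (18) applies and $C\epsilon_0\le c_0/2$. ∎
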